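# The Number of Alternatives Needed for Intermediate Preferences on a Median Graph Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Clearwater, Puppe and Slinko (2015) showed that every median graph with $n$ vertices carries an intermediate profile of distinct linear orders. Their construction uses $q+1\le n$ alternatives, where $q$ is the number of ways to split the graph into two nonempty convex parts. On some graphs about $\sqrt{2q}$ alternatives suffice. We prove that, unless P = NP, their construction nevertheless has the best polynomial-time approximation ratio in terms of $q$, up to a factor $q^{\varepsilon}$. For every $0<\varepsilon<1/4$ it is NP-hard to distinguish median graphs for which $q^{1/2+\varepsilon}$ alternatives suffice from those which need $q^{1-\varepsilon}$, even when the dimension is bounded by a constant depending on $\varepsilon$. In dimension at most three, approximation within $n^{1/11-\varepsilon}$ is NP-hard. Both results come from a family of median graphs on which the least number of alternatives determines the chromatic number of an arbitrary graph up to a polylogarithmic factor.

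## 1 Introduction

Majority voting can cycle, and a standard way to prevent this is to restrict the preferences that voters may hold. The single-crossing condition places the voters on a line and requires the supporters of one alternative against another to form an interval. Following the idea of intermediate preferences [Grandmont, 1978], Demange [2012] replaced the line by a median graph and intervals by convex sets. Puppe and Slinko [2019] showed that this covers all Condorcet domains which are closed under taking majorities.

Conversely, every median graph occurs. Extending a result of Kung [2015] on trees, Clearwater, Puppe and Slinko [2015] assigned distinct linear orders to the $n$ vertices of any median graph so that the profile is intermediate. They used at most $n$ alternatives and proved that a star needs $n$. Their method clones one alternative for each split of the graph into two convex parts, so a graph with $q$ splits receives $q+1$ alternatives. This can be very wasteful, since a path needs only about $\sqrt{2q}$. The example of the star leaves open whether a better construction could adapt to the given graph $G$ and come close to the least possible number of alternatives, which we denote by $\mu(G)$.

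The aim of this paper is to show that no efficient construction can do so, unless P = NP. We first associate with every graph $H$ on $r$ vertices a median graph $G_H$ for which $\mu(G_H)$ equals $r$ times the chromatic number of $H$, up to a factor $O(\log^2 r)$. The main work is the lower bound, which is unconditional and applies to all intermediate profiles of distinct orders on $G_H$. We then deduce that it is NP-hard to distinguish $\mu(G)\le q^{1/2+\varepsilon}$ from $\mu(G)\ge q^{1-\varepsilon}$. As $\sqrt{2q}\le\mu(G)\le q+1$ always holds, this gap is almost the whole range of possible values. Cloning approximates $\mu(G)$ within $O(\sqrt q)$, and the exponent $1/2$ is therefore optimal unless P = NP. A smaller polynomial gap remains on median graphs that contain no four-dimensional cube. We know of no earlier result on the complexity of computing $\mu(G)$.

Our construction is related to the simplex graphs of Bandelt and van de Vel [1989], who used them to connect chromatic numbers with embeddings of median graphs into products of trees. Simplex graphs alone cannot serve here, because the simplex graph of $H$ needs exactly $r+1$ alternatives whatever the edges of $H$ are. Our lower bound counts pairs of alternatives that become consecutive without changing places. In this it resembles the $O(m\log m)$ bound on tangencies among $m$ bi-infinite monotone curves that pairwise meet at most once [Pach and Sharir, 1991; Ackerman and Keszegh, 2026], which corresponds to voters on a line.

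## 2 Preliminaries

### 2.1 Median graphs and splits

Let $G=(V,E)$ be a finite connected graph. A set of vertices is *convex* if it contains every shortest path between two of its members. The graph is *median* if any three vertices have exactly one vertex lying on shortest paths between each two of them. Median graphs are bipartite. The *dimension* of a median graph is the largest $d$ for which it contains the $d$-dimensional cube.

**Definition 2.1.** A *split* of $G$ is an unordered partition of $V$ into two nonempty convex sets. We write $q=q(G)$ for the number of splits and $n=|V|$.

Every median graph is obtained from a single vertex by convex expansions [Mulder, 1978]. Each expansion adds exactly one split and at least one vertex, so $q\le n-1$. A sequence of expansions can be found in polynomial time by repeatedly contracting the edges across a split.

The next fact is standard; compare [Clearwater et al., 2015, Lemma 3.5].

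**Lemma 2.2.** *If a split of a median graph separates the ends of an edge $uv$, then its parts are the vertices closer to $u$ and the vertices closer to $v$.*

*Proof.* No vertex is equidistant from $u$ and $v$, since the graph is bipartite. If $w$ is closer to $u$, then $u$ lies on a shortest path from $w$ to $v$. By convexity, $w$ is not in the part containing $v$. The other case is symmetric. ∎

For an arbitrary graph $H$ we denote by $\chi(H)$, $\alpha(H)$ and $\omega(H)$ its chromatic number, independence number and clique number. The subgraph induced on $W$ is $H[W]$. We write $\log$ for the logarithm to base 2.

### 2.2 Profiles and the number of alternatives

A *profile* on $G$ assigns to every vertex $v$, called a *voter*, a linear order $\succ_v$ on a set of $m$ alternatives. It is *reduced* if these orders are distinct. It is *intermediate* if the set $\{v\mid x\succ_v y\}$ is convex for all distinct alternatives $x,y$. Equivalently, each pair of alternatives is either ranked unanimously or divides the voters along a split.

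**Definition 2.3.** A *realization* of a median graph $G$ is a reduced intermediate profile on $G$. The least number of alternatives in a realization is $\mu(G)$.

**Proposition 2.4.** *A median graph $G$ with maximum degree $\Delta\ge1$ satisfies*
$$\max\{\sqrt{2q},\ \Delta+1\}\le\mu(G)\le q+1 .$$
*A realization with $q+1$ alternatives can be found in polynomial time.*

*Proof.* The construction of Clearwater et al. [2015, Theorem 3.9] starts with one alternative and adds one clone for each convex expansion. This gives the upper bound.

Consider any realization. Each split separates the ends of some edge, and these two voters disagree on some pair. By Lemma 2.2 that pair divides the voters along the given split. Hence $\binom m2\ge q$.

Finally, each neighbour of a voter $v$ reverses a pair that is consecutive in $\succ_v$. Two neighbours cannot reverse the same pair, because $v$ lies on a shortest path between them. Hence $\Delta\le m-1$. ∎

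Cloning thus approximates $\mu(G)$ within a factor $O(\sqrt q)$. Stars attain the upper bound. At the other extreme, reversing an order of $m$ alternatives by adjacent swaps realizes a path with $q=\binom m2$.

## 3 Intermediateness and the chromatic number

Let $H$ be a graph on a set $U$ of $r\ge2$ vertices, and let $B$ be a further set of $r$ elements. We call the elements of $U\cup B\cup(U\times B)$ *coordinates*.

**Definition 3.1.** The vertices of $G_H$ are the sets $S$ of coordinates such that

1. $S\cap U$ is a clique of $H$, possibly empty;
2. $S$ contains at most one element of $B$;
3. if $(a,b)\in S$, then $a\in S$ and $b\in S$.

Two such sets are adjacent if they differ in exactly one coordinate.

Describing a median graph by conflicts and implications between coordinates is a familiar device [Barthélemy and Constantin, 1993]. We check the properties that we need.

**Lemma 3.2.** *The graph $G_H$ is median and has dimension at most $\omega(H)+1$. Its splits are the partitions according to the presence of a single coordinate, so $q(G_H)=r^2+2r$. It has $\sum_K(1+r2^{|K|})$ vertices, where $K$ runs over all cliques of $H$, including the empty one.*

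*Proof.* Let $S,T$ be vertices. We can walk from $S$ to $S\cap T$ by deleting the elements of $S\setminus T$ one at a time, those in $U\times B$ first. The same holds for $T$, so the distance from $S$ to $T$ is $|S\triangle T|$. The only candidate for the median of three vertices is therefore their coordinatewise majority. The conditions of Definition 3.1 are conjunctions of statements "not both $e$ and $f$" and "$e$ implies $f$". These are preserved by majority, so $G_H$ is median.

By the distance formula each coordinate defines a split. Each coordinate is the only difference between the ends of some edge, so these splits are distinct. By Lemma 2.2 there are no others.

On a $d$-cube of $G_H$ some $d$ coordinates vary freely. At most one of them lies in $B$. For each $a\in U$, at most one of them lies in $\{a\}\cup(\{a\}\times B)$, and the elements $a$ for which one does form a clique. Hence $d\le\omega(H)+1$.

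Finally, a vertex $S$ with $S\cap U=K$ is either $K$ itself or is specified by an element of $B$ and a subset of $K$. ∎

The following theorem is our main structural result.

**Theorem 3.3.** *Put $\lambda=\lceil2\log(r+1)\rceil$. For every nonempty $W\subseteq U$,*
$$\frac{r\,|W|}{7\lambda\,\alpha(H[W])}\ \le\ \mu(G_H)\ \le\ 4r\chi(H).$$

We begin with the upper bound. The idea is that an independent set of $k$ vertices accounts for $kr$ coordinates in $U\times B$, and all of them can be served by $k+r+2$ alternatives.

**Lemma 3.4.** $\mu(G_H)\le r+(r+2)\chi(H)$.

*Proof.* Partition $U$ into $\chi(H)$ independent sets. For each class $I$ we create a separate block of $|I|+r+2$ alternatives. All voters rank the blocks in the same order. Within the block of $I$, voter $\emptyset$ has the ranking
$$x_a\ (a\in I),\quad x_0,\quad y_0,\quad y_b\ (b\in B),$$
where $I$ and $B$ are listed in fixed orders.

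A voter $S$ contains at most one $a\in I$ and at most one $b\in B$. If she contains such an $a$, she moves $x_a$ to just below $x_0$. If she contains such a $b$, she moves $y_b$ to just above $y_0$. If she also contains $(a,b)$, she then swaps $x_a$ and $y_b$, which have become consecutive.

Compared with voter $\emptyset$, voter $S$ reverses

- the pairs formed by $x_a$ and a later $x$-alternative exactly when $a\in S$;
- the pairs formed by $y_b$ and an earlier $y$-alternative exactly when $b\in S$;
- the pair $x_a,y_b$ exactly when $(a,b)\in S$.

No other pair is ever reversed, so the profile is intermediate. Every coordinate of $S$ can be read from her order, so the profile is reduced. ∎

**Example 3.5.** Let $H$ consist of two non-adjacent vertices $a,a'$, and let $B=\{b,b'\}$. There is one block, and three of the orders are as follows.

| voter | order |
|---|---|
| $\emptyset$ | $x_a\ x_{a'}\ x_0\ y_0\ y_b\ y_{b'}$ |
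| $\{a,b'\}$ | $x_{a'}\ x_0\ x_a\ y_{b'}\ y_0\ y_b$ |
| $\{a,b',(a,b')\}$ | $x_{a'}\ x_0\ y_{b'}\ x_a\ y_0\ y_b$ |

We now show that no profile does much better. Fix a realization of $G_H$ and name its alternatives $1,\dots,m$, so that voter $\emptyset$ ranks them $1\succ2\succ\dots\succ m$. A voter *reverses* a pair if she disagrees with voter $\emptyset$ on it. By Lemma 3.2, for each non-unanimous pair $\{x,y\}$ there is a coordinate $\tau(x,y)$ such that
$$S\text{ reverses }\{x,y\}\iff\tau(x,y)\in S .$$
We call it the *type* of the pair. Unanimous pairs get the type $0$, which is not a coordinate.

Fix a nonempty $W\subseteq U$ and put $\alpha=\alpha(H[W])$. For $(a,b)\in W\times B$, the voters $\{a,b\}$ and $\{a,b,(a,b)\}$ have different orders. They therefore disagree on some pair $x<y$ that is consecutive in the order of the first. Choose one such pair. It has type $(a,b)$, and so voter $\{a,b\}$ ranks $x$ immediately above $y$.

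**Definition 3.6.** The chosen pair $(x,y)$ is a *link*. It has *left end* $x$, *right end* $y$, *$U$-label* $a$ and *$B$-label* $b$. Its *length* is $y-x$ and its *scale* is $\lfloor\log(y-x)\rfloor$.

The chosen pairs have different types, so there are exactly $r|W|$ links.

**Lemma 3.7.**

*(i) If $(x,y)$ is a link of type $(a,b)$ and $x<z<y$, then $\tau(x,z)$ or $\tau(z,y)$ belongs to $\{a,b\}$.*

*(ii) If two different links of types $(a,b)$ and $(a',b')$ have the same left end, or the same right end, then the pair formed by their other ends has its type in $\{a,b\}\triangle\{a',b'\}$.*

*(iii) If $(x,y)$ is a link and $z$ is a third alternative, then it is impossible that one of $\tau(x,z),\tau(z,y)$ lies in $U$ and the other in $B$.*

*(iv) At most $\alpha$ links have a given left end and a given $B$-label. The same holds for right ends.*

*Proof.* (i) Voter $\{a,b\}$ ranks $z$ above $x$ or below $y$, so she reverses one of the two pairs.

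(ii) Let the links be $(x,y)$ and $(x,y')$. Voter $\{a,b\}$ reverses neither link and ranks $y$ immediately below $x$. Hence she prefers $y$ to $y'$. Likewise voter $\{a',b'\}$ prefers $y'$ to $y$. Exactly one of these voters therefore contains $\tau(y,y')$. Right ends are treated symmetrically.

For the last two parts we use one observation. Suppose that $S$, $S\cup\{e\}$, $S\cup\{f\}$ and $S\cup\{e,f\}$ are four different voters. Then

$(*)$ if two of the pairs in a triple of alternatives have types $e$ and $f$, the third has type $e$ or $f$.

Otherwise the four voters would agree on the third pair and show all four combinations of preferences on the first two. One of these combinations is a cycle.

(iii) Apply $(*)$ with $S=\emptyset$, $e\in U$ and $f\in B$. The type of a link lies in $U\times B$, so it is neither $e$ nor $f$.

(iv) Take two such links, of types $(a,b)$ and $(a',b)$. By (ii), the pair formed by their other ends has type $a$ or $a'$. If $a$ and $a'$ were adjacent in $H$, this would contradict $(*)$ with $S=\{a,a',b\}$, $e=(a,b)$ and $f=(a',b)$. So the $U$-labels of these links, which are distinct, form an independent set in $H[W]$. ∎

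Part (iv) is where the edges of $H$ enter. It still allows an alternative to lie on many links with different $B$-labels. The next lemma restricts how this can happen at both ends of a link.

**Lemma 3.8.** *Let $L=(x,y)$, $L'=(x,y')$ and $L''=(x',y)$ be links of the same scale, of types $(a,b)$, $(a',b')$ and $(a'',b'')$ respectively. Suppose that $L'$ and $L''$ are shorter than $L$, and that $b,b',b''$ are pairwise distinct. Then $a'=a''\ne a$.*

*Proof.* Let $j$ be the common scale. The links $L'$ and $L''$ have length at least $2^j$, and $L$ has length less than $2^{j+1}$. Hence $x<x'<y'<y$. Put
$$\tau_1=\tau(x,x'),\qquad\tau_2=\tau(x',y'),\qquad\tau_3=\tau(y',y).$$
Apply Lemma 3.7(i) to $L$, with $z=x'$ and with $z=y'$. Since $L'$ and $L''$ have their types in $U\times B$, we get
$$\tau_1,\tau_3\in\{a,b\}.\tag{1}$$
Lemma 3.7(ii), applied to $L,L''$ and to $L,L'$, then gives
$$\tau_1\notin\{a'',b''\},\qquad\tau_3\notin\{a',b'\}.\tag{2}$$
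Lemma 3.7(i), applied to $L'$ and to $L''$, gives
$$\{\tau_1,\tau_2\}\cap\{a',b'\}\neq\emptyset,\qquad\{\tau_2,\tau_3\}\cap\{a'',b''\}\neq\emptyset.\tag{3}$$

Suppose that $\tau_2\notin U\cup B$. As the $B$-labels are distinct, (1) and (3) force $\tau_1=a=a'$ and $\tau_3=a=a''$. This contradicts (2). So $\tau_2\in U\cup B$.

Now apply Lemma 3.7(iii) to $L'$ with $z=x'$, and to $L''$ with $z=y'$. It shows that $\tau_1,\tau_2,\tau_3$ all lie in $U$ or all lie in $B$. In the second case $\tau_1=\tau_3=b$, and (3) gives $b'=\tau_2=b''$, which is false. Hence all three lie in $U$, and $\tau_1=\tau_3=a$. By (2), $a$ differs from $a'$ and $a''$. Then (3) gives $a'=\tau_2=a''$. ∎

**Lemma 3.9.** *There are at most $7\alpha m$ links of each scale.*

*Proof.* All links in this proof have the given scale. Call a link *left-heavy* if the shorter links with the same left end carry at least three $B$-labels different from its own. Define *right-heavy* in the same way, and call a link *heavy* if it has both properties.

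Fix an alternative $x$. Among the links with left end $x$ that are not left-heavy, take the longest, if there is one. Together with all shorter links with left end $x$, it carries at most three $B$-labels. By Lemma 3.7(iv) these are at most $3\alpha$ links. Hence at most $3\alpha m$ links are not left-heavy. Similarly, at most $3\alpha m$ are not right-heavy.

We claim that all heavy links with left end $x$ have the same $B$-label. Suppose that $L_1$ and $L_2$ are two such links with different $B$-labels, and that $L_1$ is the shorter. As $L_1$ is left-heavy, there is a still shorter link $L_0$ with left end $x$ whose $B$-label differs from those of $L_1$ and $L_2$.

As $L_1$ is right-heavy, it shares its right end with a shorter link whose $B$-label differs from those of $L_0$ and $L_1$. By Lemma 3.8, the $U$-labels of $L_0$ and $L_1$ are different.

As $L_2$ is right-heavy, it shares its right end with a shorter link $L''$ whose $B$-label differs from those of $L_0$, $L_1$ and $L_2$. Apply Lemma 3.8 to $L_2,L_0,L''$ and to $L_2,L_1,L''$. Both $L_0$ and $L_1$ have the same $U$-label as $L''$, a contradiction.

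The claim and Lemma 3.7(iv) leave at most $\alpha m$ heavy links. The total is at most $3\alpha m+3\alpha m+\alpha m$. ∎

*Proof of Theorem 3.3.* The upper bound follows from Lemma 3.4. For the lower bound take a realization with $m=\mu(G_H)$. By Proposition 2.4 we have $m\le q+1=(r+1)^2$. Links have lengths between $1$ and $m-1$, so there are at most $\lceil\log m\rceil\le\lambda$ scales. Lemma 3.9 gives $r|W|\le7\alpha m\lambda$. ∎

The two bounds are always close.

**Corollary 3.10.** *For every graph $H$ on $r\ge 2$ vertices,*
$$\frac{r\chi(H)}{7\lambda(1+\ln r)}\le\mu(G_H)\le4r\chi(H).$$

*Proof.* Let $\rho$ be the maximum of $|W|/\alpha(H[W])$ over nonempty $W$. We use the usual greedy argument [Lovász, 1975]. Colour $H$ by repeatedly removing a largest independent set, and share the unit cost of each colour equally among its vertices. A vertex removed when $k$ vertices remain pays at most $\rho/k$. Hence $\chi(H)\le\rho\sum_{k=1}^r1/k\le\rho(1+\ln r)$. Now apply Theorem 3.3. ∎

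## 4 Algorithmic aspects of realizing median graphs

The input median graph is given explicitly, by its vertices and edges. By Lemma 3.2, the graph $G_H$ can be built in polynomial time when $\omega(H)$ is bounded by a constant, but in general it may be exponentially large. We therefore need hard colouring instances without large cliques. Randomized reductions for independent sets in triangle-free graphs were given by Bonnet et al. [2020] and Bonnet [2026]. To obtain NP-hardness we give deterministic reductions, starting from the following result.

**Theorem 4.1** [Feige and Kilian, 1998; Zuckerman, 2007]. *For every $0<\gamma<1/2$ it is NP-hard to distinguish graphs $J$ on $h$ vertices with $\chi(J)\le h^\gamma$ from those with $\alpha(J)\le h^\gamma$.*

The proof of Zuckerman's Theorem 1.2 gives this gap with the fractional chromatic number $\chi_f$ in place of $\chi$. The stated form follows from $\chi\le(1+\ln h)\chi_f$ [Lovász, 1975]. Throughout this section we may assume that $h$ is larger than any fixed constant.

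### 4.1 Median graphs of dimension three

**Theorem 4.2.** *For every $0<\varepsilon<1/11$ it is NP-hard to approximate $\mu(G)$ within a factor $n^{1/11-\varepsilon}$, or within a factor $q^{1/8-\varepsilon}$, on median graphs of dimension at most three.*

We use the graphs of Alon [1994]. For $N=8^k$, where $k>1$ is not divisible by 3, he constructs in polynomial time a triangle-free regular graph $\Gamma$ on $N$ vertices. Its degree is $\Theta(N^{2/3})$, and all its other eigenvalues are $O(N^{1/3})$ in absolute value. By the expander mixing lemma there is an absolute constant $C$ with the following property: any two vertex sets of $\Gamma$ of size greater than $CN^{2/3}$, disjoint or not, are joined by an edge.

**Lemma 4.3.** *From a graph $J$ on $h\ge3$ vertices one can construct in polynomial time a triangle-free graph $F$ with $M=\Theta(h^4)$ vertices and $O(h^7)$ edges such that*
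$$\chi(F)\le\chi(J),\qquad\frac{\alpha(F)}M\le\frac{\alpha(J)+C}h .$$

*Proof.* Choose $\Gamma$ with $h^3\le N\le64h^3$. The vertices of $F$ are the $M=hN$ pairs $(u,x)$ with $u$ in $J$ and $x$ in $\Gamma$. Join $(u,x)$ to $(v,y)$ when $uv$ is an edge of $J$ and $xy$ is an edge of $\Gamma$. There are $O(h^2N^{5/3})=O(h^7)$ edges. Both projections send edges to edges, so $F$ is triangle-free and $\chi(F)\le\chi(J)$.

Let $I$ be independent in $F$ and put $I_u=\{x\mid(u,x)\in I\}$. By the property of $\Gamma$, the vertices $u$ with $|I_u|>CN^{2/3}$ form an independent set in $J$. Since $h\le N^{1/3}$,
$$|I|\le\alpha(J)N+hCN^{2/3}\le(\alpha(J)+C)N .$$
Dividing by $M$ gives the claim. ∎

*Proof of Theorem 4.2.* Take $J$ as in Theorem 4.1 with $\gamma=\varepsilon$, form $F$, and let $G=G_F$. By Lemma 3.2, the graph $G$ has dimension at most three, $n=O(h^{11})$ vertices and $q=O(h^8)$ splits.

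We apply Theorem 3.3 with $W$ the whole vertex set of $F$. If $\chi(J)\le h^\varepsilon$, then $\mu(G)\le4Mh^\varepsilon$. If $\alpha(J)\le h^\varepsilon$, then $\mu(G)=\Omega(Mh^{1-\varepsilon}/\log h)$. The ratio of these bounds is $\Omega(h^{1-2\varepsilon}/\log h)$. For large $h$ it exceeds both $n^{1/11-\varepsilon}=O(h^{1-11\varepsilon})$ and $q^{1/8-\varepsilon}=O(h^{1-8\varepsilon})$. ∎

### 4.2 The optimal approximation exponent

With a larger constant dimension the gap covers almost the whole range in Proposition 2.4.

**Theorem 4.4.** *For every $0<\varepsilon<1/4$ there is a constant $d$ such that it is NP-hard to distinguish, among median graphs $G$ of dimension at most $d$, between*
$$\mu(G)\le q^{1/2+\varepsilon}\qquad\text{and}\qquad\mu(G)\ge q^{1-\varepsilon}.$$

We amplify Lemma 4.3 by a derandomized graph product, in the spirit of Alon et al. [1995] and Zuckerman [2007]. To keep the cliques bounded, the product must have a constant number of factors. This is what somewhere condensers provide. Recall that a distribution has *min-entropy* at least $k$ if no outcome has probability greater than $2^{-k}$.

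**Theorem 4.5** [Barak et al., 2005; Raz, 2005; Zuckerman, 2007]. *For all $\beta,\delta\in(0,1)$ there are an integer $\ell$ and a constant $0<\kappa\le1$ with the following property. For all large $s$ there are polynomial-time computable maps $f_1,\dots,f_\ell\colon\{0,1\}^s\to\{0,1\}^p$, with $p\ge\kappa s$, such that whenever $X$ has min-entropy at least $\delta s$, the tuple $(f_1(X),\dots,f_\ell(X))$ is within statistical distance $2^{-\Omega(s)}$ of a mixture of distributions in each of which some component has min-entropy at least $(1-\beta)p$.*

We need only a consequence for sets. For large $s$ and $I\subseteq\{0,1\}^s$,
$$|I|\ge2^{\delta s}\quad\Longrightarrow\quad\max_i|f_i(I)|\ge2^{(1-\beta)p-1}.\tag{4}$$
Indeed, take $X$ uniform on $I$. The set $f_1(I)\times\dots\times f_\ell(I)$ contains the tuple with probability one. If the conclusion of (4) failed, this set would have probability at most $1/2$ under the mixture.

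**Lemma 4.6.** *For every $0<\delta<1/2$ there is a constant $k$ such that it is NP-hard to distinguish, among graphs $H$ on $r$ vertices with $\omega(H)\le k$, between $\chi(H)\le r^\delta$ and $\alpha(H)\le r^\delta$.*

*Proof.* Take $\ell$ and $\kappa$ from Theorem 4.5 for this $\delta$ and $\beta=1/20$. Put
$$K=\lceil4\ell/\kappa\rceil,\qquad\gamma=\min\{1/10,\ \delta/K\}.$$
These constants depend only on $\delta$. Take $J$ as in Theorem 4.1 and construct $F$ by Lemma 4.3, on the vertex set $\{0,\dots,M-1\}$.

Let $s=\lceil(\log M)/\kappa\rceil$ and $r=2^s$. Then $r\ge M\ge h$, and $r$ is polynomial in $h$. We have $p\ge\log M$. Applying (4) to $I=\{0,1\}^s$ also gives $p\le2s$. Hence the integer $j=\lfloor p/\log M\rfloor$ satisfies
$$1\le j\le4/\kappa,\qquad2^{p/2}\le M^j\le2^p .$$

Read each $f_i(z)$ as an integer less than $2^p$ and take its last $j$ digits in base $M$. This defines $\ell j\le K$ *digit maps* from $\{0,1\}^s$ to the vertex set of $F$. The graph $H$ has vertex set $\{0,1\}^s$, and two strings are adjacent if some digit map sends them to adjacent vertices of $F$. It can be built in polynomial time.

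The edges contributed by one digit map form a triangle-free graph. By Ramsey's theorem, $\omega(H)$ is bounded by a constant $k$ depending only on $K$.

Suppose that $\chi(J)\le h^\gamma$. Take an optimal colouring of $F$, and colour each string by the list of colours of its images under the digit maps. This colouring of $H$ is proper, so $\chi(H)\le h^{\gamma K}\le r^\delta$.

Suppose that $\alpha(J)\le h^\gamma$. Since $M=\Theta(h^4)$ and $\gamma\le1/10$, Lemma 4.3 gives $\alpha(F)/M\le M^{-1/5}$ for large $h$. Let $I$ be independent in $H$. Its image under every digit map is independent in $F$. Hence the numbers in $f_i(I)$ have at most $\alpha(F)^j$ residues modulo $M^j$. Each residue has at most $2^{p+1}/M^j$ nonnegative representatives below $2^p$. For every $i$ and large $h$ we obtain
$$|f_i(I)|\le2^{p+1}M^{-j/5}\le2^{0.9p+1}<2^{0.95p-1}.$$
By (4), $|I|<2^{\delta s}=r^\delta$. ∎

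*Proof of Theorem 4.4.* Take $H$ as in Lemma 4.6 with $\delta=\varepsilon$, and let $G=G_H$. By Lemma 3.2, the graph $G$ has dimension at most $d=k+1$ and can be built in polynomial time. Moreover $r^2\le q\le2r^2$.

We apply Theorem 3.3 with $W=U$ and $r$ large. If $\chi(H)\le r^\varepsilon$, then
$$\mu(G)\le4r^{1+\varepsilon}\le r^{1+2\varepsilon}\le q^{1/2+\varepsilon}.$$
If $\alpha(H)\le r^\varepsilon$, then
$$\mu(G)\ge\frac{r^{2-\varepsilon}}{7\lambda}\ge2r^{2-2\varepsilon}\ge q^{1-\varepsilon}.$$
This completes the reduction. ∎

**Corollary 4.7.** *Let $0<\varepsilon<1/4$ and suppose that P $\ne$ NP.*

*(i) No polynomial-time algorithm approximates $\mu(G)$ within a factor $q^{1/2-\varepsilon}$ on all median graphs.*

*(ii) No polynomial-time algorithm finds a realization with fewer than $q^{1-\varepsilon}$ alternatives for every median graph that has one with at most $q^{1/2+\varepsilon}$.*

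*Proof.* For (i), apply Theorem 4.4 with $\varepsilon/3$. For (ii), whether a profile is a realization can be checked in polynomial time. Running such an algorithm and checking its output would therefore distinguish the two cases of Theorem 4.4. ∎

## 5 Conclusion

We have constructed median graphs on which the least number of alternatives in a reduced intermediate profile reflects the chromatic number of an arbitrary graph. It follows that, unless P = NP, the cloning construction of Clearwater, Puppe and Slinko has the optimal approximation exponent as a function of the number of splits. Approximation within a polynomial factor is NP-hard already in dimension three.

Two questions remain. We do not claim that the exponent $1/11$ in Theorem 4.2 is optimal, and the best approximation ratio as a function of the number of voters is not determined here. Our reduction also needs three-dimensional cubes, and we do not know whether a polylogarithmic approximation is possible on median graphs of dimension two.

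## References

- E. Ackerman and B. Keszegh (2026). On the maximum number of tangencies among 1-intersecting curves. arXiv:2603.11885.
- N. Alon (1994). Explicit Ramsey graphs and orthonormal labelings. *Electronic Journal of Combinatorics* 1, R12.
- N. Alon, U. Feige, A. Wigderson and D. Zuckerman (1995). Derandomized graph products. *Computational Complexity* 5, 60–75.
- H.-J. Bandelt and M. van de Vel (1989). Embedding topological median algebras in products of dendrons. *Proceedings of the London Mathematical Society* 58, 439–453.
- B. Barak, G. Kindler, R. Shaltiel, B. Sudakov and A. Wigderson (2005). Simulating independence: new constructions of condensers, Ramsey graphs, dispersers, and extractors. *Proceedings of STOC*, 1–10.
- J.-P. Barthélemy and J. Constantin (1993). Median graphs, parallelism and posets. *Discrete Mathematics* 111, 49–63.
- É. Bonnet (2026). Tight inapproximability of Max Independent Set in triangle-free graphs. arXiv:2608.06493.
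- É. Bonnet, S. Thomassé, X. T. Tran and R. Watrigant (2020). An algorithmic weakening of the Erdős–Hajnal conjecture. arXiv:2004.12166.
- A. Clearwater, C. Puppe and A. Slinko (2015). Generalizing the single-crossing property on lines and trees to intermediate preferences on median graphs. *Proceedings of IJCAI*. arXiv:1505.06982.
- G. Demange (2012). Majority relation and median representative ordering. *SERIEs* 3, 95–109.
- U. Feige and J. Kilian (1998). Zero knowledge and the chromatic number. *Journal of Computer and System Sciences* 57, 187–199.
- J.-M. Grandmont (1978). Intermediate preferences and the majority rule. *Econometrica* 46, 317–330.
- F.-C. Kung (2015). Sorting out single-crossing preferences on networks. *Social Choice and Welfare* 44, 663–672.
- L. Lovász (1975). On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13, 383–390.
- H. M. Mulder (1978). The structure of median graphs. *Discrete Mathematics* 24, 197–204.
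- J. Pach and M. Sharir (1991). On vertical visibility in arrangements of segments and the queue size in the Bentley–Ottmann line sweeping algorithm. *SIAM Journal on Computing* 20, 460–470.
- C. Puppe and A. Slinko (2019). Condorcet domains, median graphs and the single-crossing property. *Economic Theory* 67, 285–318.
- R. Raz (2005). Extractors with weak random seeds. *Proceedings of STOC*, 11–20.
- D. Zuckerman (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 103–128.
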